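# Cost-Aware Learning with Moving Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cost-aware learning, each component of a convex finite sum has a query price, and the learner seeks error $\epsilon$ at the least total expense. For fixed prices $c_i$, Lipschitz constants $G_i$ and diameter $D$, importance sampling pays $(\frac1n\sum_i G_i\sqrt{c_i})^2D^2/\epsilon^2$. We let the prices depend on the query point and ask whether the learner can pay this expression *evaluated at the unknown minimizer*. For convex prices it can, in every dimension and for every $n$, up to a factor $O(\log^3\rho)$, where $\rho=\bar GD/\epsilon$ and $\bar G$ is the mean of the $G_i$. The set of cheap points need not be convex, and we show that convexifying it loses a polynomial factor. Convexity of the prices is a sharp threshold. If only $c_i^\alpha$ is convex for some $\alpha>1$, the minimax cost grows by $\min\{n,\rho\}^{1-1/\alpha}$, up to logarithms. These results concern query cost; the algorithm is not computationally efficient.

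## 1 Introduction

Counting gradient queries is a poor measure of effort when some queries are much more expensive than others. Mohri et al. (2026) attach a price $c_i$ to each component of a finite sum. Their Cost-Aware SGD samples component $i$ with probability proportional to $G_i/\sqrt{c_i}$. Their motivating example is reinforcement learning for language models, where the price of a gradient is the length of a sequence.

In that example, the learner's own choices move the prices. A new policy may answer one prompt at greater length and another more briefly. If the policy is a mixture of fixed policies, for instance, the expected length on each prompt is linear in the mixture weights. We therefore study prices $c_i(x)$ that depend on the query point, and define the *price level*

$$s(x)=\frac1n\sum_{i=1}^nG_i\sqrt{c_i(x)}.$$

If the prices were frozen at their values at a minimizer $x^*$, Cost-Aware SGD would pay $s(x^*)^2D^2/\epsilon^2$. Can a learner match this without knowing which components are expensive at $x^*$?

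The difficulty comes from the square root. For $c_i(x)=x_i$ on the simplex and equal $G_i$, the value of $s^2$ at the center is $n$ times its value at any vertex. A learner that hedges among cheap candidates therefore stands at an expensive point. We keep a distribution over candidates and query each component at *trimmed means* of that distribution, which leave out the candidates where the component is most expensive.

We make three contributions.

1. **Paying the prices at the optimum (§4.1–4.5).** For convex prices we attain cost $\tilde O(s(x^*)^2D^2/\epsilon^2)$, and $\tilde O(s(x^*)^2/(\mu\epsilon))$ for $\mu$-strongly convex objectives, given a constant-factor upper estimate of $s(x^*)$.
2. **An unknown price level (§4.6).** Given a budget $B$ and no such estimate, one algorithm competes with every point $u$ at rate $\tilde O(Ds(u)/\sqrt B)$, up to an arbitrarily small additive term.
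3. **Matching lower bounds (§4.7).** We determine the minimax cost, up to logarithms, along the scale from convex to quasi-convex prices. For large $n$, the exponent of $1/\epsilon$ rises from 2 to 3 along this scale. Competing with the convex hull of the cheap points costs at least a further factor of order $\min\{n,\rho\}$.

## 2 Related Work

**Importance sampling with costs.** Sampling in proportion to Lipschitz constants was analyzed by Needell et al. (2014) and Zhao and Zhang (2015). Chen et al. (2023) study unequal sampling costs asymptotically. The closest work is Mohri et al. (2026), whose finite-time bound is our benchmark and whose square-root rule we reuse. In these works, costs do not depend on the iterate.

**Costs that depend on the query.** Point-dependent costs are common in hyperparameter search (Snoek et al., 2012). Wu et al. (2021) bound the expense of a local zeroth-order search in terms of the cost at an optimum, with a single cost function and dimension-dependent rates. Agarwal et al. (2011) select among model classes under a computational budget, and §4.6 is in the same spirit. Another line of work prices the accuracy of a gradient (Hu et al., 2021; Paing and Jacot, 2026; Gupta and Li, 2026). We know of no earlier minimax result for finite sums with point-dependent prices.

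**Techniques.** We sample corrections as in multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). Sharing one gradient among many candidates appears in MetaGrad (van Erven and Koolen, 2016). Gaussian perturbation gives dimension-free PAC-Bayes margin bounds (Langford and Shawe-Taylor, 2002). Lugosi and Neu (2022) use Gaussian-smoothed relative entropy as a convex potential, and Audibert and Bousquet (2007) combine relative entropies across scales. To these ideas we add the trimmed-mean model of Lemma 4.2 and the one-sided inequality of Lemma 4.3.

## 3 Problem Formulation

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with diameter at most $D$. We minimize $f=\frac1n\sum_{i=1}^nf_i$, where $f_i$ is convex and $G_i$-Lipschitz on $\mathcal X$, with $G_i>0$. A query $(i,x)$ with $x\in\mathcal X$ costs $c_i(x)$. It returns $f_i(x)$ and a subgradient of norm at most $G_i$, determined by $(i,x)$. Unlike Cost-Aware SGD, our algorithm uses the function value as well as the subgradient.

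The learner knows $\mathcal X$, the $G_i$ and the functions $c_i$, and is charged only for queries. We take prices to be positive. Zero prices can be replaced by $\max\{c_i,\eta\}$ for an arbitrarily small $\eta>0$.

For $1\le\alpha<\infty$, the prices are **$\alpha$-convex** if every $c_i^\alpha$ is convex. They are $\infty$-convex if every $c_i$ is quasi-convex. These classes grow with $\alpha$. For $\sigma>0$ we write

$$\mathcal X_\sigma=\{x\in\mathcal X:s(x)\le\sigma\},\qquad \bar G=\frac1n\sum_iG_i,\qquad \rho=\frac{\bar GD}{\epsilon},\qquad \nu=1-\frac1\alpha.$$

All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

## 4 Cost-Aware Mirror Descent

Our main result is the following. Convex prices are the case $\nu=0$.

**Theorem 4.1 (Paying the prices at the optimum).** *Let the prices be $\alpha$-convex, $\mathcal X_\sigma\neq\emptyset$ and $\rho\ge2$. There is an algorithm that returns $\hat x\in\mathcal X$ with $\mathbb Ef(\hat x)\le\inf_{\mathcal X_\sigma}f+\epsilon$ at expected cost*

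$$O\!\left(\frac{\sigma^2D^2}{\epsilon^2}\,\min\{n,\rho\}^{\nu}\log^{3+\nu}\rho\right).$$

*If $f$ is $\mu$-strongly convex for a known $\mu$ and $x^*\in\mathcal X_\sigma$, then $D^2/\epsilon^2$ can be replaced by $1/(\mu\epsilon)$.*

The algorithm runs mirror descent on distributions $\pi$ over a finite net $U\subset\mathcal X_\sigma$. Pseudocode is in Appendix A. We write $m(\pi)$ for the mean of $\pi$ and $\pi h=\mathbb E_{u\sim\pi}h(u)$. Fix an integer $N\ge1$, later of order $\log\rho$, and put $\zeta=2^{-N}$.

### 4.1 Queries at Trimmed Means

Fix $\pi$ and a component $i$. Let $u:(0,1)\to U$ be a step function that has law $\pi$ under Lebesgue measure and along which $c_i$ is nondecreasing. Put $z_j=1-2^{-j}$ for $j\ge0$, and define

$$m_j=\frac1{z_j}\int_0^{z_j}u(z)\,dz,\qquad 1\le j\le N.$$

Thus $m_j$ omits the most expensive $2^{-j}$ fraction of $\pi$. A query at $m_j$ yields an affine function $\ell_j$ with $\ell_j(m_j)=f_i(m_j)$ and $\ell_j\le f_i$ on $\mathcal X$.

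We combine these tangents so that the $j$-th acts mainly on a $2^{-j}$ fraction of $\pi$. Start from $h_1=\Lambda_1=\ell_1$. For $j\ge2$, let $\Delta_j=\ell_j-\Lambda_{j-1}$, and let $\tau_j(b)$ be the measure of $\{z<z_j:\Delta_j(u(z))>b\}$. For $\theta\in(0,1]$, put $b_j(\theta)=\min\{b\ge0:\tau_j(b)\le2^{-j}/\theta\}$. Define, on all of $\mathbb R^d$,

$$h_j=\int_0^1\big(\Delta_j-b_j(\theta)\big)_+d\theta,\qquad \Lambda_j=\Lambda_{j-1}+h_j=\int_0^1\max\{\Lambda_{j-1},\,\ell_j-b_j(\theta)\}\,d\theta.\tag{1}$$

Computing $h_j$ requires only the queries at $m_1,\dots,m_j$.

**Lemma 4.2 (Trimmed-mean model).** *The function $\Lambda_N=\sum_{j\le N}h_j$ satisfies $\Lambda_N\le f_i$ on $\mathcal X$ and $f_i(m(\pi))\le\pi\Lambda_N+2\zeta G_iD$.*

*Proof.* By induction from (1), each $\Lambda_j$ is $G_i$-Lipschitz and at most $f_i$ on $\mathcal X$. Write $\int_a^bh$ for $\int_a^bh(u(z))\,dz$. We claim that

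$$\int_0^{z_j}\Lambda_j\ge z_jf_i(m_j).$$

Equality holds for $j=1$. For $j\ge2$ and $b\ge0$, we have $b\ge b_j(\theta)$ exactly when $\theta\tau_j(b)\le2^{-j}$. Hence

$$\int_0^{z_j}h_j=\int_0^1\!\int_{b_j(\theta)}^\infty\tau_j(b)\,db\,d\theta=\int_0^\infty\min\{\tau_j(b),2^{-j}\}\,db\ \ge\int_{z_{j-1}}^{z_j}\Delta_j,$$

where the last step uses $z_j-z_{j-1}=2^{-j}$. The induction hypothesis and $f_i\ge\ell_j$ now give

$$\int_0^{z_j}\Lambda_j\ge\int_0^{z_{j-1}}\Lambda_{j-1}+\int_{z_{j-1}}^{z_j}\ell_j\ge z_{j-1}\ell_j(m_{j-1})+\int_{z_{j-1}}^{z_j}\ell_j=z_jf_i(m_j).$$

This proves the claim. Restoring the last $\zeta$ of the mass moves the mean by at most $\zeta D$, and the average of $\Lambda_N$ by at most $\zeta G_iD$. ∎

From now on we display the component and write $m_{ij}$ and $h_{ij}$.

### 4.2 Stability of the Updates

We need a regularizer under which $h_{ij}$ behaves like a gradient of norm $2^{-j/2}G_i$. Ordinary entropy would introduce a factor $\log|U|$, which depends on the dimension. We use entropy after Gaussian smoothing at $N$ scales.

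Let $\delta_k=2^{-k}D/(3\sqrt N)$. Let $\pi^{(k)}$ be the law of $u+\delta_kZ$ for independent $u\sim\pi$ and $Z\sim\mathcal N(0,I)$. For a starting point $x_0\in\mathcal X$, define

$$\Psi(\pi)=\frac1N\sum_{k=1}^N\delta_k^2\,\mathrm{KL}\big(\pi^{(k)}\,\|\,\mathcal N(x_0,\delta_k^2I)\big),\qquad V(\pi',\pi)=\frac1N\sum_{k=1}^N\delta_k^2\,\mathrm{KL}\big(\pi'^{(k)}\,\|\,\pi^{(k)}\big).$$

The point mass $\mathbf 1_u$ has $\Psi(\mathbf 1_u)=\frac12\|u-x_0\|^2$, as in Euclidean gradient descent.

Call $h:\mathbb R^d\to\mathbb R$ **$G$-simple** if there are vectors $v_1,\dots,v_N$ of norm at most $G$ such that $|h(x)-h(y)|\le\max_l|\langle v_l,x-y\rangle|$ for all $x,y$.

**Lemma 4.3 (Losses with small support).** *If $h\ge0$ is $G$-simple and $\pi(h>0)\le q$, then every distribution $\pi'$ on $U$ satisfies*

$$\pi h-\pi'h\le24\,GN^{3/2}\sqrt{q\,V(\pi',\pi)}+20\,\zeta GD.$$

The proof is in Appendix B.1. By (1), each $\Lambda_j$ is $G_i$-simple, with the queried subgradients as its vectors. The integrand $(\Delta_j-b_j(\theta))_+$ is therefore $2G_i$-simple. It is positive on $\pi$-mass at most $2^{-j}/\theta+2^{-j}\le2^{1-j}/\theta$. Applying Lemma 4.3 and integrating over $\theta$ gives

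$$\pi h_{ij}-\pi'h_{ij}\le136\,N^{3/2}\,2^{-j/2}G_i\sqrt{V(\pi',\pi)}+40\,\zeta G_iD.\tag{2}$$

For $j=1$, (2) follows by applying the lemma to $(\ell_1-\min_U\ell_1)_+$ with $q=1$.

### 4.3 Derivation of the Sampling Distribution

Let $\gamma_{il}=c_i(u(z_l))$, using the ordering for component $i$, and set

$$a_{ij}=\frac{2^{-j/2}G_i}{n},\qquad C_{ij}=2\sum_{l=1}^j(j-l+1)\,2^{-l/\alpha}\gamma_{il},\qquad Q=50\,\sigma\min\{n,2^N\}^{\nu/2}.$$

These quantities can be computed without queries.

**Lemma 4.4 (Price of the corrections).** *Computing $h_{ij}$ costs at most $C_{ij}$, and $\sum_{i,j}a_{ij}\sqrt{C_{ij}}\le Q$.*

*Proof.* In the average defining $m_{ij}$, the interval $(z_{l-1},z_l)$ has weight at most $2^{1-l}$, and its points have price at most $\gamma_{il}$. Jensen's inequality gives

$$c_i(m_{ij})\le\Big(\sum_{l\le j}2^{1-l}\gamma_{il}^\alpha\Big)^{1/\alpha}\le2\sum_{l\le j}2^{-l/\alpha}\gamma_{il}.$$

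The outer inequality also holds for $\alpha=\infty$, where $c_i(m_{ij})\le\gamma_{ij}$. Summing over the first $j$ trimmed means proves the first claim.

Let $\Gamma_l=\frac1n\sum_iG_i\sqrt{\gamma_{il}}$. By Cauchy–Schwarz, $\sqrt2\sum_{r\ge0}2^{-r/2}\sqrt{r+1}\le\sqrt2\,(1-2^{-1/2})^{-3/2}<9$. Subadditivity of the square root then gives

$$\sum_{i,j}a_{ij}\sqrt{C_{ij}}\le9\sum_{l=1}^N2^{l\nu/2}\,2^{-l}\Gamma_l.$$

On $(z_l,z_{l+1})$, which has length $2^{-l-1}$, the price of component $i$ is at least $\gamma_{il}$. Hence $\sum_l2^{-l}\Gamma_l\le2\,\pi s\le2\sigma$, and the terms with $2^l\le n$ sum to at most $2\sigma\min\{n,2^N\}^{\nu/2}$.

Other terms occur only if $n<2^N$. Since $U\subset\mathcal X_\sigma$, we have $G_i\sqrt{\gamma_{il}}/n\le\sigma$ for each $i$, so $\Gamma_l\le n\sigma$. These terms therefore sum to at most $n\sigma\sum_{2^l>n}2^{-l(1-\nu/2)}\le3.5\,\sigma n^{\nu/2}$. Finally, $9(2+3.5)<50$. ∎

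We now apply the square-root rule of Mohri et al. to the pairs $(i,j)$. Given a budget $B$, each of $T$ rounds draws $(i,j)$ with probability

$$p_{ij}=\frac{B}{QT}\cdot\frac{a_{ij}}{\sqrt{C_{ij}}}\tag{3}$$

and otherwise stays idle. Since $C_{ij}\ge\min_Uc_i>0$, we can fix $T$ so large that $\sum_{i,j}p_{ij}\le1$ for every $\pi$. The drawn correction, with its importance weight, is the loss for that round's mirror step.

### 4.4 Cost Analysis

**Proposition 4.5 (One run).** *For any $B,\lambda>0$, Algorithm 1 has expected cost at most $B$. For every $u\in\mathcal X_\sigma$, its output satisfies*

$$\mathbb Ef(\hat x)-f(u)\le\frac\lambda2\|u-x_0\|^2+\frac{68^2N^3Q^2}{\lambda B}+43N\zeta\bar GD.\tag{4}$$

The proof is in Appendix B.2. To deduce Theorem 4.1, take the least $N$ for which the last term is at most $\epsilon/8$. Then $N=O(\log\rho)$ and $2^N=O(\rho\log\rho)$, so

$$N^3Q^2=O\big(\sigma^2\min\{n,\rho\}^\nu\log^{3+\nu}\rho\big).$$

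**Case 1: Convex objectives.** Take $\lambda=\epsilon/D^2$, and choose $B$ so that the middle term of (4) equals $\epsilon/4$. The error is below $\epsilon$, and $B=O(N^3Q^2D^2/\epsilon^2)$.

**Case 2: Strongly convex objectives.** Take $\lambda=\mu/4$ and $u=x^*$. The first term of (4) is then at most $(f(x_0)-f(x^*))/4$. Let $\epsilon_r=2^{-r}\bar GD$, and run stages $r=1,2,\dots$ up to the first with $\epsilon_r\le\epsilon$. Each stage starts from the previous output, with a budget that makes the middle term equal to $\epsilon_r/4$.

The initial error is at most $\epsilon_0$. By induction, the expected error after stage $r$ is at most $\epsilon_r/2+\epsilon_r/4+\epsilon/8\le\epsilon_r$. The budgets grow geometrically and sum to $O(N^3Q^2/(\mu\epsilon))$. This proves Theorem 4.1. ∎

### 4.5 Comparison with Baselines

Cost-Aware SGD can be adapted to moving prices in two direct ways.

- **Worst-case prices.** Replace $c_i$ by $\sup_xc_i(x)$ and apply the fixed-price bound.
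- **Current prices.** Sample at rates proportional to $G_i/\sqrt{c_i(x_t)}$ and project onto the closed convex hull of $\mathcal X_\sigma$. The usual analysis gives cost $D^2/\epsilon^2$ times the supremum of $s^2$ over that hull.

The second method already suffices when every $\sqrt{c_i}$ is continuous and convex, because $\mathcal X_\sigma$ is then closed and convex. Linear prices fall outside this case. Take $G_i=1$ and $c_i(x)=x_i$ on the simplex, with a minimizer at an unknown vertex. The guarantees are as follows.

| Method | Cost bound, in units of $D^2/\epsilon^2$ |
|---|---|
| Worst-case prices | $1$ |
| Current prices | $1/n$ |
| Theorem 4.1 | $O(\log^3\rho/n^2)$ |
| Prices frozen at $x^*$ | $1/n^2$ |

### 4.6 Unknown Price Level

A learner with a budget does not need to know $\sigma$.

**Theorem 4.6 (Budgeted guarantee).** *Let the prices be convex. For every $B>0$ and integer $N\ge1$, there is an algorithm of expected cost at most $B$ such that, for every $u\in\mathcal X$,*

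$$\mathbb Ef(\hat x)\le f(u)+O(N^2)\,D\left(\frac{s(u)}{\sqrt B}+2^{-N}\bar G\right).$$

The algorithm tries geometrically spaced values of $\sigma$. The resulting outputs may themselves be expensive points, so it compares them through their trimmed means. The proof is in Appendix B.3.

### 4.7 Lower Bound

**Theorem 4.7.** *Fix $n\ge1$, $\alpha\in[1,\infty]$ and $G,D,\sigma,\epsilon>0$ with $\rho=GD/\epsilon\ge100$, and let $G_i=G$ for all $i$. For each statement below, there are a domain of diameter at most $D$ and $\alpha$-convex prices for which it holds.*

*(a) Every randomized algorithm with expected error at most $\epsilon$ on all instances having a minimizer in $\mathcal X_\sigma$ has, on one such instance, expected cost*

$$\Omega\!\left(\frac{\sigma^2D^2}{\epsilon^2}\min\{n,\rho\}^{\nu}\right).$$

*(b) If $\mathcal X_\sigma$ is replaced by its convex hull, the same bound holds with exponent $1+\nu$ in place of $\nu$.*

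The proof is in Appendix C. Part (a) matches the convex case of Theorem 4.1, up to logarithms, for every $n$ and $\alpha$. For $n\ge\rho$, the minimax cost therefore scales as $\epsilon^{-(3-1/\alpha)}$.

Part (b) shows that Theorem 4.1 cannot follow from a guarantee over any convex set containing the cheap points. Even for convex prices, such a guarantee can cost more by a factor of order $\min\{n,\rho\}$, up to logarithms.

## 5 Conclusion

The square-root law of cost-aware learning extends to prices that move with the iterate. If the prices are convex, the learner needs to pay only for the price level at the optimum, up to logarithms. Under each weaker power-convexity assumption a polynomial overhead is unavoidable, and we have determined its exponent.

**Future directions.** Algorithm 1 works with distributions on a net whose size can be exponential in $d$. We do not know whether an efficient algorithm has the same guarantee. It is also open whether the logarithmic factors or the function values are necessary, and what can be achieved when the price functions must be learned.

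## Appendix A: Algorithm

**Algorithm 1: Cost-Aware Mirror Descent**

*Input:* price level $\sigma$, budget $B$, parameters $N$ and $\lambda$, starting point $x_0\in\mathcal X$.

1. Choose a finite $U\subset\mathcal X_\sigma$ such that every point of $\mathcal X_\sigma$ is within $\zeta\bar GD/(\bar G+\lambda D)$ of $U$. Choose $T$ as in §4.3.
2. Let $\pi_1$ minimize $\Psi$ over distributions on $U$.
3. For $t=1,\dots,T$:
   - Compute the trimmed means of $\pi_t$ and the probabilities (3). Draw a pair $(i,j)$ or stay idle.
   - If idle, set $\hat h_t=0$. Otherwise query $f_i$ at $m_{i1},\dots,m_{ij}$, form $h_{ij}$ by (1), and set $\hat h_t=h_{ij}/(np_{ij})$.
   - Let $\pi_{t+1}$ minimize $\pi\hat h_t+\lambda T\,V(\pi,\pi_t)$ over distributions $\pi$ on $U$.

*Output:* $\hat x=\frac1T\sum_{t=1}^Tm(\pi_t)$.

## Appendix B: Proofs

### B.1 Proof of Lemma 4.3

By scaling, assume $G=1$.

**Step 1: Small support under both distributions.** We have

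$$\pi h-\pi'h=\int_0^\infty\big[\pi(h>t)-\pi'(h>t)\big]\,dt.$$

Let $b$ be the least $t\ge\min_Uh$ with $\pi'(h>t)\le q$. The integrand vanishes for $t<\min_Uh$ and is negative for $\min_Uh\le t<b$. It therefore suffices to prove the bound for $(h-b)_+$, which is again 1-simple. After this replacement, $0\le h\le D$ on $U$, and both $\pi(h>0)$ and $\pi'(h>0)$ are at most $q$.

**Step 2: Decomposition across scales.** Put $L=3\sqrt N$ and $r_k=L\delta_k=2^{-k}D$. Let $W=\max_l|\langle v_l,Z\rangle|$. For $a\ge0$, the Gaussian tail bound gives $\mathbb E(W-a)_+\le Ne^{-a^2/2}$. Taking $a=2\sqrt N$ and $a=L$ yields

$$\mathbb EW\le L,\qquad\mathbb E(W-L)_+\le\zeta^2.$$

For $0\le k\le N$, define $H_k(u)=\mathbb E\,(h(u+\delta_kZ)-2r_k)_+$. Since $|h(u+\delta_kZ)-h(u)|\le\delta_kW$,

$$|h-H_N|\le3\zeta D,\qquad\text{and}\qquad 0\le H_k(u)\le\zeta^2r_k\ \text{ whenever }h(u)\le r_k.\tag{5}$$

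In particular, $0\le H_0\le\zeta D$ on $U$.

For $k\ge1$, let $Z'$ be an independent standard Gaussian and set

$$\phi_k(y)=(h(y)-2r_k)_+-\mathbb E\,\big(h(y+\sqrt3\,\delta_kZ')-4r_k\big)_+.$$

Because $\delta_{k-1}^2=\delta_k^2+3\delta_k^2$, we have $\mathbb E\phi_k(u+\delta_kZ)=H_k(u)-H_{k-1}(u)$. Also $|\phi_k|\le(2+\sqrt3)r_k\le4r_k$ everywhere.

If $h(u)=0$, then (5) gives $\mathbb E|\phi_k(u+\delta_kZ)|\le H_k(u)+H_{k-1}(u)\le3\zeta^2r_k$. Hence $\mathbb E\phi_k(u+\delta_kZ)^2\le12\zeta^2r_k^2$. The remaining points $u$ have mass at most $q$. Thus the $L^2$ norm of $\phi_k$ is at most $4r_k(\sqrt q+\zeta)$ under both $\pi^{(k)}$ and $\pi'^{(k)}$.

**Step 3: Change of measure.** Let $p$ and $p'$ be the densities of $\pi^{(k)}$ and $\pi'^{(k)}$, and let $d_k^2=\int(\sqrt p-\sqrt{p'})^2$. This squared Hellinger distance is at most $\min\{2,\mathrm{KL}(p'\|p)\}$. Factoring $p-p'=(\sqrt p+\sqrt{p'})(\sqrt p-\sqrt{p'})$ and applying Cauchy–Schwarz gives

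$$(\pi-\pi')(H_k-H_{k-1})=\int\phi_k\,(p-p')\le8r_k(\sqrt q+\zeta)\,d_k.$$

Cauchy–Schwarz over $k$ gives $\sum_{k=1}^Nr_kd_k\le LN\sqrt{V(\pi',\pi)}$. We also have $\sum_{k=1}^Nr_kd_k\le\sqrt2D$. Summing over $k$ and using (5) for the two ends,

$$\pi h-\pi'h\le8LN\sqrt{q\,V(\pi',\pi)}+(8\sqrt2+1+6)\,\zeta D.$$

This implies the lemma. ∎

### B.2 Proof of Proposition 4.5

By (3) and Lemma 4.4, in every round

$$\sum_{i,j}p_{ij}C_{ij}\le\frac BT,\qquad\sum_{i,j}\frac{a_{ij}^2}{p_{ij}}\le\frac{TQ^2}{B}.\tag{6}$$

The first inequality proves the cost bound.

The logarithm of the density ratio of $\pi^{(k)}$ to $\mathcal N(x_0,\delta_k^2I)$ grows at most linearly in absolute value, uniformly in $\pi$. By dominated convergence, the convex function $\Psi$ is continuously differentiable on the closed simplex of distributions on $U$. Its Bregman divergence is $V$.

Fix $u\in U$. The optimality condition for $\pi_1$ gives

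$$V(\mathbf 1_u,\pi_1)\le\Psi(\mathbf 1_u)-\Psi(\pi_1)\le\tfrac12\|u-x_0\|^2.$$

The optimality condition for $\pi_{t+1}$, with the three-point identity for $V$, gives

$$\pi_t\hat h_t-\hat h_t(u)\le\lambda T\big[V(\mathbf 1_u,\pi_t)-V(\mathbf 1_u,\pi_{t+1})\big]+E_t,\tag{7}$$

where $E_t=\pi_t\hat h_t-\pi_{t+1}\hat h_t-\lambda T\,V(\pi_{t+1},\pi_t)$.

In an idle round, $E_t\le0$. Suppose $(i,j)$ is drawn. Inequality (2) holds for every $\pi'$, so it applies to $\pi_{t+1}$. Maximizing over the value of $V$ gives

$$E_t\le\frac{68^2N^3a_{ij}^2}{\lambda T\,p_{ij}^2}+\frac{40\,\zeta G_iD}{np_{ij}}.$$

By (6), the expectation of $E_t$ given the past is at most $68^2N^3Q^2/(\lambda B)+40N\zeta\bar GD$.

Given the past, $\hat h_t$ has expectation $\frac1n\sum_{i,j}h_{ij}$. By Lemma 4.2, the left side of (7) therefore has conditional expectation at least $f(m(\pi_t))-f(u)-2\zeta\bar GD$. Averaging (7) over $t$ and using convexity of $f$ proves (4) for $u\in U$, with 42 in place of 43.

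Finally, $f+\frac\lambda2\|\cdot-x_0\|^2$ is $(\bar G+\lambda D)$-Lipschitz on $\mathcal X$. Passing from $U$ to $\mathcal X_\sigma$ adds at most $\zeta\bar GD$. ∎

### B.3 Proof of Theorem 4.6

Let $\sigma_r=2^{-r}\bar G\sqrt B$ for $0\le r\le N$, and let $B'=B/(2(N+1))$. For each $r$ with $\mathcal X_{\sigma_r}\ne\emptyset$, run Algorithm 1 at level $\sigma_r$ with budget $B'$. If there is no such $r$, return any point. Choose $\lambda$ to minimize (4) with $\|u-x_0\|$ replaced by $D$. The output $\hat x_r$ satisfies

$$\mathbb Ef(\hat x_r)\le\inf_{\mathcal X_{\sigma_r}}f+O\big(N^2D\sigma_r/\sqrt B+N\zeta\bar GD\big).\tag{8}$$

The point $\hat x_r$ is the mean of the distribution $\frac1T\sum_t\pi_t$ on the net $U_r$. Let $m_{ij}$ be the trimmed means of this distribution. Let $m_{i0}$ minimize $c_i$ over $\bigcup_rU_r$, and define

$$Y_r=\sum_{i=1}^n\sum_{j=1}^N\frac{f_i(m_{ij})-f_i(m_{i,j-1})}{n}.$$

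Then $Y_r$ is within $\zeta\bar GD$ of $f(\hat x_r)-\frac1n\sum_if_i(m_{i0})$. The subtracted term does not depend on $r$.

Since $\|m_{ij}-m_{i,j-1}\|\le2^{1-j}D$, the $(i,j)$ term of $Y_r$ has magnitude at most $2Da_{ij}$. It costs at most $2C_{ij}$ to evaluate. Sample these terms by (3), with a budget parameter $b$ in place of $B$, and average their importance-weighted values over the rounds. By (6), this gives an unbiased estimate of $Y_r$ with expected cost at most $2b$ and variance at most $4D^2(50\sigma_r)^2/b$.

Let $\hat Y_r$ be the median of $R=\Theta(N)$ independent estimates, each with $b=B'/(2R)$. The total expected cost, including the runs of Algorithm 1, is at most $B$. By the Chebyshev and Hoeffding inequalities, with probability at least $1-\zeta$ given the candidates,

$$|\hat Y_r-Y_r|\le e_r:=200D\sigma_r/\sqrt b=O(ND\sigma_r/\sqrt B)\quad\text{for all }r.$$

Return the candidate that minimizes $\hat Y_r+e_r$. On this event, $f(\hat x)\le f(\hat x_r)+2e_r+2\zeta\bar GD$ for every $r$. Off the event, $f(\hat x)\le f(\hat x_r)+\bar GD$.

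Now fix $u$. If $s(u)>\sigma_0$, then $Ds(u)/\sqrt B>\bar GD$ and the claim is trivial. Otherwise, take the largest $r\le N$ with $\sigma_r\ge s(u)$. Then $\sigma_r\le2s(u)+\zeta\bar G\sqrt B$, and (8) completes the proof. ∎

## Appendix C: Lower Bound

We prove both parts of Theorem 4.7 with one construction. Rescaling the domain and the losses preserves $\rho$ and $\sigma/G$, and $\sigma^2D^2/\epsilon^2=(\sigma/G)^2\rho^2$. We may therefore take $G=2$, $D=3$ and $\epsilon=6/\rho$. Assume first that $\alpha<\infty$.

**Step 1: The hard instances.** Set

$$k=\min\{n,\lfloor\rho/100\rfloor\},\qquad M_0=\big\lfloor(\rho/(100k))^2\big\rfloor\ge1,\qquad\beta=M_0^{-1/2}.$$

Let $M=M_0$ in part (a) and $M=kM_0$ in part (b). Put $\delta=\beta/(4k(M+1))$.

The domain consists of pairs $(y,w)$, where $y$ lies in the probability simplex of $\mathbb R^k$ and $w$ lies in the unit ball of $\mathbb R^{kMP}$. The integer $P$ is chosen in Step 2. The diameter is at most $\sqrt6<3$.

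Split the components into $k$ groups with sizes between $n/(2k)$ and $2n/k$. Each component in group $g$ has the $\alpha$-convex price

$$\kappa\max\{y_g^{1/\alpha},k^{-2}\},\qquad\kappa=\Big(\frac{k\sigma}{3G}\Big)^2.$$

If $y$ is a vertex, then $s(y,w)\le G\sqrt\kappa\,(2/k+1/k)=\sigma$.

Divide the coordinates of $w$ into blocks of size $P$, one for each $(g,l)\in[k]\times[M]$. From each block, independently draw a uniform index $\xi(g,l)$. Define affine pieces $\varphi_{g,0}=0$ and

$$\varphi_{g,l}=\beta\Big(y_g-\frac1{4k}\Big)-w_{\xi(g,l)}-l\delta,\qquad1\le l\le M+1,$$

with the convention $w_{\xi(g,M+1)}=0$. In particular, $\varphi_{g,M+1}=\beta(y_g-\frac1{2k})$.

Every component in group $g$ equals a function $F_g$, defined as follows.

- In (a), draw an independent uniform group $g^*$. Let $F_{g^*}=\max_{0\le l\le M}\varphi_{g^*,l}$, and let $F_g=\max_{0\le l\le M+1}\varphi_{g,l}$ for $g\ne g^*$.
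- In (b), let $F_g=\max_{0\le l\le M}\varphi_{g,l}$ for every $g$.

These are gated versions of Nemirovski's classical max-of-coordinates function. They are convex, nonnegative and 2-Lipschitz, and $f\ge\frac1{2k}\sum_gF_g$. The oracle returns the value and gradient of the first maximizing piece.

In both parts $\min f=0$. In (a), take $y=e_{g^*}$ and $w_{\xi(g^*,l)}=\beta$ for $l\le M$, with all other coordinates zero. This minimizer lies in $\mathcal X_\sigma$. In (b), take $y$ uniform and $w_{\xi(g,l)}=\beta/k$ for all $g$ and $l\le M$, with all other coordinates zero. This minimizer is the average of the points $(e_g,w)\in\mathcal X_\sigma$. In each case $\|w\|=1$.

**Step 2: A simulated oracle.** Call a query to group $g$ *active* if $y_g\ge1/(4k)$. An active query costs at least $c_0=\kappa(4k)^{-1/\alpha}$.

Suppose an algorithm has expected cost at most $kMc_0/64$ on every instance above. Truncate it, with an arbitrary output, just before its cost would exceed $kMc_0/16$. By Markov's inequality, truncation occurs with probability at most $1/4$. The truncated algorithm makes at most $kM/16$ active queries. Since every price is at least $\kappa/k^2$, its total number of queries is bounded independently of $P$.

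Run the truncated algorithm against the following simulation. On a query to group $g$, let $p$ count the active queries to $g$ so far, including the current query if it is active. Answer using only the pieces $l\le\min\{p,M+1\}$ in (a), and $l\le\min\{p,M\}$ in (b). The simulation does not depend on $g^*$. It first reads $\xi(g,l)$ at the $l$-th active query to $g$.

Let $\mathcal E$ be the event that every query point and the output satisfy $|w_{\xi(g,l)}|<\delta/2$ for all indices still unread when that point is chosen. Given the past of the simulated run, unread indices are uniform in their blocks. A point of the unit ball has at most $4/\delta^2$ coordinates of magnitude at least $\delta/2$. Each point therefore violates the condition with probability at most $4/(\delta^2P)$. Fix $P$, independently of the algorithm, so that $\Pr(\mathcal E)\ge7/8$.

Call a group *complete* if it receives at least $M$ active queries in the simulation. At most $k/16$ groups are complete. In (a), independence shows that $g^*$ is complete with probability at most $1/16$.

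Suppose that $\mathcal E$ holds and, in (a), that $g^*$ is incomplete. Then every piece used by the simulation is a piece of the real function. At an inactive query, every omitted piece is negative. At an active query, every omitted piece is strictly below piece $p$. By induction over the queries, the real and simulated runs of the truncated algorithm agree.

Thus, with probability at least $1-\frac14-\frac18-\frac1{16}>\frac12$, these conditions hold and the original algorithm returns the simulated output $(y,w)$.

**Step 3: The error of the output.** Work on this event. For an incomplete group, the index $\xi(g,M)$ is unread, so

$$F_g(y,w)\ge\varphi_{g,M}(y,w)\ge\beta\Big(y_g-\frac1{2k}\Big).\tag{9}$$

In (a), every complete group has the piece $M+1$ and also satisfies (9). Hence $\sum_gF_g\ge\beta/2$.

In (b), let $S$ be the set of complete groups. For $g\in S$, bound $F_g$ below by the average of its pieces $1,\dots,M$. Together with (9) and Cauchy–Schwarz, this gives

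$$\sum_gF_g\ge\frac\beta2-\frac1M\sum_{g\in S}\sum_{l=1}^Mw_{\xi(g,l)}\ge\frac\beta2-\sqrt{\frac{|S|}M}\ge\frac\beta4.$$

In both parts, the expected error over the random instance is at least

$$\frac12\cdot\frac1{2k}\cdot\frac\beta4\ge\frac{100}{16\rho}>\epsilon.$$

**Step 4: The cost.** An algorithm with expected error at most $\epsilon$ on every instance must therefore, on some instance, have expected cost greater than

$$\frac{kMc_0}{64}\ge\frac{k^\nu M\kappa}{256}=\frac1{2304}\Big(\frac\sigma G\Big)^2k^2M_0\cdot k^\nu\,\frac M{M_0}.$$

Here $k^2M_0\ge\rho^2/20000$ and $k\ge\min\{n,\rho\}/200$. The ratio $M/M_0$ equals 1 in (a) and $k$ in (b). This proves both bounds for finite $\alpha$.

For $\alpha=\infty$, use the construction with $\alpha'=\max\{1,\log_2k\}$. Its prices are quasi-convex, and $k^{1-1/\alpha'}\ge k/2$. ∎
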